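# Optimal trajectories under random demand in the plane: polynomial, EXPTIME-complete or undecidable, depending on the block norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single facility moves in the plane. In each time-step, one of finitely many sets of weighted demand points is drawn independently from a fixed distribution. The expected discounted sum of travel and median costs over an infinite horizon is to be minimized. Although this problem is convex, its exact solution depends drastically on the distance. For every fixed rational block norm and rational discount factor in $(0,1)$, we determine the complexity of deciding whether it is exactly optimal to stay at a given rational point. The question is solvable in polynomial time if the unit ball has four extreme points, EXPTIME-complete if it has six, and undecidable if it has eight or more. In the last case undecidability holds for one fixed instance, with only the point as input. The proof uses the construction lines of the norm to transport convex functions between scenarios.

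**Keywords:** dynamic location, optimal trajectory, block norm, random demand, undecidability

## 1 Introduction

In the dynamic location model of Maier and Hamacher (2015), a member of the staff of a public event follows the visitors, paying for walking and for the distance to the demand. With block norms and a finite horizon this is a linear program (Ward and Wendell (1985)). Location theory also offers geometric descriptions of its solutions. Maier (2015) describes the optimal relocation for two time-steps by a subdivision of the plane into normal cones. Maier, Ullmert and Hamacher (2018) give finite dominating sets whenever the interacting facilities form a tree.

Organizers usually know the demand only statistically, and then they need a rule which says when and where to move. Relocation under random demand goes back at least to Rosenthal, White and Young (1978). We ask whether the exact planar theory extends to the simplest such model: finitely many scenarios, independent and identically distributed time-steps, and discounted costs. Its most basic question is whether the facility may stay where it is.

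We answer this for every rational block norm (Theorem 2.4). With two directions of travel, up to sign, the question is easy. With three it is EXPTIME-complete. With four or more, as for any octagonal norm, it is undecidable, and no finite dominating set can be computed. These results concern exact optimality. The optimal value can always be approximated to any accuracy.

Stochastic linear programs are known to be hard (Dyer and Stougie (2006), Hanasusanto, Kuhn and Wiesemann (2016)). Balaji et al. (2019) show that recognizing an optimal first action is EXPTIME-complete for finite Markov decision processes with a binary horizon. Undecidability is known for piecewise affine dynamics (Koiran, Cosnard and Garzon (1994), Blondel and Tsitsiklis (2000)) and for partially observed processes (Madani, Hanks and Condon (2003)). Those constructions use switching or nonlinear dynamics. Here the state is a fully observed point of the plane, every move is allowed, and all costs are positive combinations of one norm. To our knowledge, no undecidability result was known for such a location problem.

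Two ingredients are borrowed. Coding words by digits is the standard device for simulating machines by real maps (Koiran et al. (1994), Siegelmann and Sontag (1995)). Sums and infimal convolutions of univariate convex functions are the series and parallel connections of Rockafellar (1984). The new step is to make one stationary Bellman equation in the plane carry out a prescribed recursive system of these operations.

Section 2 defines the problem and states the main theorem. Section 3 analyzes the cost function of a single scenario far from the points where the facility is sent. Section 4 combines scenarios into circuits. Section 5 derives the complexity results, and the last section lists open questions.

## 2 Problem definition

Let $B\subset\mathbb R^2$ be a convex polygon, symmetric about $0$, with rational extreme points $b_1,\dots,b_R$ in cyclic order. Let $\gamma$ be its block norm, $B^\circ$ its polar and $\gamma^\circ$ the dual norm. The positive multiples of the $b_r$ are the *fundamental directions*. Such a direction $u$ determines the edge
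$$E(u):=\{p\in B^\circ\mid\langle p,u\rangle=\gamma(u)\}$$
of $B^\circ$. A *cone* is the closed cone spanned by two consecutive $b_r$, and $\gamma$ is linear on it. On the two cones containing $u$ we have $\gamma(z)=\max_{p\in E(u)}\langle p,z\rangle$. We write $bd$, $int$ and $ri$ for boundary, interior and relative interior, and we identify vectors with linear forms.

The norm and a rational discount factor $\beta\in(0,1)$ are fixed throughout.

**Definition 2.1**
An *instance* consists of a finite set $\mathcal S$ of *scenarios*, with probabilities $\pi_s>0$ and median costs
$$f_s(y)=\sum_m w_{sm}\,\gamma(y-d_{sm}),\qquad w_{sm}>0 .$$
All data are rational and given in binary. Scenarios $s_1,s_2,\dots$ are drawn independently according to $\pi$. A *policy* chooses $x_t\in\mathbb R^2$ as a function of $s_1,\dots,s_t$. The optimal value from the starting point $x_0$ is
$$V(x_0):=\inf\ \mathbb E\sum_{t\ge1}\beta^{t-1}\big(\gamma(x_t-x_{t-1})+f_{s_t}(x_t)\big).\tag{1}$$
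The optimal value of the first $T$ time-steps alone is denoted by $V_T(x_0)$.

The function $V$ is convex and satisfies the Bellman equation (see Puterman (1994))
$$V(x)=\sum_{s\in\mathcal S}\pi_s\min_{y\in\mathbb R^2}\big\{\gamma(x-y)+f_s(y)+\beta V(y)\big\}.\tag{2}$$
The minimizers in (2) are the optimal new positions from $x$ in scenario $s$.

**Lemma 2.2.** *Take as coordinate vectors two extreme points of $B$ whose determinant has maximal absolute value. Let $Q$ be an axis-parallel rectangle containing all demand points.*

*(i) For $x_0\in Q$, policies can be restricted to $Q$. On $Q$ we have $0\le V-V_T\le\beta^T(1-\beta)^{-1}\max_{s,\,y\in Q}f_s(y)$.*

*(ii) Let a continuous function $\tilde V$ satisfy (2) up to an additive constant, with all minima attained in one bounded set. Then $V-\tilde V$ is constant.*

*Proof.* By maximality $B\subset[-1,1]^2$, so both coordinate projections have norm $1$. The map which clamps both coordinates to $Q$ is continuous and piecewise affine. Its linear parts are $0$, the identity and these projections, so it does not increase distances. It also fixes the demand points, so applying it to a policy does not increase the cost. The error bound follows by stopping the facility after $T$ steps.

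For (ii), add a constant to $\tilde V$ so that (2) holds exactly. On every large $Q$, both $V$ and $\tilde V$ are fixed points of the Bellman operator with $y$ restricted to $Q$. This operator is a contraction. □

**Definition 2.3**
The problem $\mathrm{STAY}$ is the following. Given an instance, a scenario $s$ and a rational point $x$, decide whether $y=x$ attains the minimum belonging to $s$ in (2).

**Theorem 2.4.** *Fix a rational block norm with $R$ extreme points and a rational $\beta\in(0,1)$.*

*(i) If $R=4$, then $\mathrm{STAY}$ is solvable in polynomial time.*

*(ii) If $R=6$, then $\mathrm{STAY}$ is EXPTIME-complete. This holds even if the number of scenarios is bounded by a suitable constant.*

*(iii) If $R\ge8$, then $\mathrm{STAY}$ is undecidable. More precisely, there are a fixed instance and a scenario for which the set of rational points where staying is optimal is $\Pi^0_1$-complete.*

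*In (ii) and (iii), six demand points per scenario suffice.*

## 3 Geometric properties of single scenarios

In Sections 3 and 4 let $R\ge6$. Then $b_2$ is a positive combination of $b_1$ and $b_3$. So there are rational positive multiples $u_1,u_2,u_3$ of $b_1,b_3,-b_2$, respectively, with $u_1+u_2+u_3=0$. With indices modulo $3$, define linear forms by
$$\ell_i(u_i)=0,\qquad \ell_i(u_{i+1})=1,\qquad \ell_i(u_{i-1})=-1 .$$
Their sum is zero.

**Definition 3.1**
A *profile* of *length* $L$ is a bounded nondecreasing function $\varphi$ on $(0,L)$. Values at jumps are ignored. Its *primitive* is the convex function $\Phi(t)=\int_0^t\varphi$ on $[0,L]$. The *merge* $\varphi\sqcup\psi$ is the nondecreasing rearrangement of the concatenation of $\varphi$ and $\psi$.

For step functions with unit steps, $\sqcup$ merges two sorted lists. Using the smallest slopes first shows that the primitive of $\varphi\sqcup\psi$ is
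$$t\mapsto\min\{\Phi(t_1)+\Psi(t_2)\mid t_1+t_2=t\}.$$

**Definition 3.2**
A *station* consists of a base point $d$, a vector $c\in bd(B^\circ)$, and at most two linearly independent *generators* $e$. Each generator is a fundamental direction and has a profile $\varphi_e$ of length $L_e$. Put
$$P:=\Big\{d+\sum_e t_ee\ \Big|\ 0\le t_e\le L_e\Big\},\qquad h\Big(d+\sum_e t_ee\Big):=\sum_e\big(t_e\langle c,e\rangle+\Phi_e(t_e)\big),$$
$$W(x):=\min_{y\in P}\{\gamma(x-y)+h(y)\}.$$

Thus $P$ is a point, a segment or a parallelogram. The function $W$ is convex and $1$-Lipschitz with respect to $\gamma$. It is the cost of a scenario which sends the facility to $P$. The next lemma describes $W$ far from $P$, in the spirit of the subdivision of Maier (2015, Theorem 4.4).

**Lemma 3.3.** *Suppose all profiles are bounded in absolute value by a sufficiently small $\delta_0>0$, which depends only on $B$, $c$ and the generators. Let $X\subset\mathbb R^2$.*

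*(a) If $X-P$ lies in one cone, then $W$ is affine on $X$, and its gradient is the gradient of $\gamma$ on that cone.*

*Now let $X-P$ lie in the two cones containing a fundamental direction $u$.*

*(b) If for every generator $e$ the function $p\mapsto\langle c-p,e\rangle$ has no zero on $E(u)$, then $W(x)=\gamma(x-y^*)+\mathrm{const}$ on $X$. Here $y^*$ is the corner of $P$ with $t_e=0$ where this function is positive and $t_e=L_e$ where it is negative.*

*(c) Let $c\in ri(E(u))$, and let $\ell$ be a linear form which vanishes on $u$ but on no generator. Then for $x\in X\cap(P+\mathbb Ru)$,*
$$W(x)=\langle c,x-d\rangle+\min\Big\{\sum_e\Phi_e(t_e)\ \Big|\ \sum_e t_e\ell(e)=\ell(x-d)\Big\}.$$

*Proof.* In (a), $\gamma(x-y)$ is linear in $x-y$. In (b), the functions $\langle p,x-y\rangle+h(y)$, $p\in E(u)$, are monotone in each $t_e$, all in the same sense. Hence so is their maximum.

In (c), the objective at $y=d+\sum t_ee$ is
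$$\langle c,x-d\rangle+\max_{p\in E(u)}\langle p-c,x-y\rangle+\sum_e\Phi_e(t_e).$$
The set $E(u)-c$ is a segment of multiples of $\ell$ with $0$ in its relative interior. So the middle term vanishes if $\ell(x-y)=0$, and it is always at least $\kappa|\ell(x-y)|$ for some $\kappa>0$. Since $x\in P+\mathbb Ru$, we can achieve $\ell(x-y)=0$ by changing the $t_e$ by at most $|\ell(x-y)|/\min_e|\ell(e)|$ in total. For $\delta_0\le\kappa\min_e|\ell(e)|$ this does not increase the objective. □

In case (b) the station is *silent* in direction $u$. In case (c) it *emits* in direction $u$.

**Definition 3.4**
We use three types of stations.

- A *junction* has the single generator $u_3$. The edges $E(u_1)$ and $E(u_2)$ are the two neighbours of $E(-u_3)$. We take $c\in ri(E(u_1))$ so close to $E(-u_3)$ that the line $\langle\cdot,u_3\rangle=\langle c,u_3\rangle$ meets $bd(B^\circ)$ only in $c$ and in a point $c'\in ri(E(u_2))$.
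- A *mirror from $u_i$ to $u_j$*, where $i\ne j$, has one generator $e=\pm(Au_i+A'u_j)$ with $A,A'>0$. Equivalently, $\ell_i(e)\ell_j(e)<0$. Its vector $c$ is the midpoint of $E(u_j)$.
- A *merger* has the generators $u_2$ and $-u_1$, with profiles $\varphi_1$ and $\varphi_2$. Its vector $c$ is the midpoint of $E(u_3)$.

Each strip $P+\mathbb Ru_i$ which we use has an affine *parameter* $t$ that is constant along $u_i$. For a segment it has the value $t$ at $d+te$. For a merger the parameters in the directions $u_1,u_2,u_3$ are
$$t_1=\ell_1(x-d),\qquad t_2=\ell_2(x-d),\qquad t_1+t_2=-\ell_3(x-d).$$
We say that a station *emits the profile $\varphi$* if, in case (c), $W$ is the primitive of $\varphi$ in this parameter plus the affine term given there.

**Lemma 3.5.** *For sufficiently small profiles the following hold.*

*(i) A junction emits its profile in the directions $u_1$ and $u_2$. It is silent in the directions $-u_1$ and $-u_2$.*

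*(ii) A mirror from $u_i$ to $u_j$ emits its profile in direction $u_j$ and is silent in direction $-u_i$. In the latter case, $y^*$ is the endpoint from which $P$ extends in direction $Au_i+A'u_j$.*

*(iii) A merger emits $\varphi_1\sqcup\varphi_2$ in direction $u_3$. It is silent in the directions $-u_1$ and $-u_2$.*

*(iv) An interior point $x$ of a merger, with parameters $t_1,t_2$, satisfies $W(x)=h(x)$ if and only if $\varphi_2(t_2-)\le\varphi_1(t_1+)$.*

*Proof.* The emissions follow from Lemma 3.3(c). For a junction, note that replacing $c$ by $c'$ does not change $h$. Its silence follows from the choice of $c$.

Let $i\neq j$, $c\in ri(E(u_j))$ and $p\in E(-u_i)$. Then $\langle c-p,u_i\rangle>0$ and $\langle c-p,u_j\rangle\ge0$. Hence
$$\langle c-p,Au_i+A'u_j\rangle>0\qquad\text{for }A>0,\ A'\ge0 .$$
This proves (ii). It also proves (iii), since for $j=3$ and $i\in\{1,2\}$ both generators of a merger have this form up to sign.

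For (iv), $W(x)=h(x)$ says that $x$ minimizes $\gamma(x-\cdot)+h$, that is, $\partial h(x)\cap B^\circ\ne\emptyset$. The subgradients of $h$ at $x$ are $c+p_1\ell_1+p_2\ell_2$ with $p_i\in[\varphi_i(t_i-),\varphi_i(t_i+)]$. They are close to $c\in ri(E(u_3))$. So such a vector lies in $B^\circ$ exactly if $p_1\ell_1(u_3)+p_2\ell_2(u_3)=p_2-p_1\le0$. □

A family of stations can be turned into an instance as soon as each station finds its own profiles in the functions of the others.

**Theorem 3.6.** *Let stations $s\in\mathcal S$ with rational $P_s$ be given, together with rational $\nu_s>0$ summing to $\beta$. Suppose that for every $s$ there is a rational vector $p_s$ with*
$$\sum_{r\ne s}\nu_rW_r=(1-\nu_s)h_s+\langle p_s,\cdot\rangle+\mathrm{const}\qquad\text{on }P_s.\tag{3}$$
*From the $P_s$, $\nu_s$ and $p_s$ one can compute in polynomial time an instance with $\pi_s=\nu_s/\beta$ and at most six demand points per scenario, such that staying at $x\in P_s$ in scenario $s$ is optimal if and only if $W_s(x)=h_s(x)$.*

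*Proof.* Write $P_s$ as an intersection of four half-planes $\{g_j\le0\}$ bounded by lines with fundamental directions, and let $g_j^+=\max\{g_j,0\}$. Choose $\omega$ so large that $\omega\sum_jg_j^+\ge(\gamma^\circ(p_s)+2)\,\mathrm{dist}_\gamma(\cdot,P_s)$. We construct $f_s$ such that, on a bounded neighbourhood of $P_s$,
$$f_s=-\langle p_s,\cdot\rangle+\omega\sum_jg_j^++\mathrm{const}.$$
On this neighbourhood, a demand point far out on the line $g_j=0$ contributes a positive multiple of $g_j^+$ plus an affine function. A demand point far out in the interior of a cone contributes an affine function, whose gradient can be any extreme point of $B^\circ$. Four points of the first kind produce the penalty. At most two of the second kind correct the linear term.

Consider the convex function
$$H_s:=\frac1{1-\nu_s}\Big(f_s+\sum_{r\ne s}\nu_rW_r\Big)+k_s .$$
By (3), the constant $k_s$ can be chosen so that $H_s=h_s$ on $P_s$. Let $y'$ be a point of $P_s$ nearest to $y$. The choice of $\omega$ gives
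$$H_s(y)\ge H_s(y')+\gamma(y-y')$$
for $y$ near $P_s$. Since $y'$ is also nearest to every point of the segment $[y',y]$, convexity extends this to all $y$. Therefore $\min_y\{\gamma(x-y)+H_s(y)\}=W_s(x)$, with a minimizer in $P_s$. In particular $W_s\le H_s$.

Put $\tilde V=\sum_s\pi_sW_s$. Up to a constant, $f_s+\beta\tilde V$ equals
$$\bar H_s:=(1-\nu_s)H_s+\nu_sW_s ,$$
which lies between $W_s$ and $H_s$. As $W_s$ is $1$-Lipschitz, it follows that $\min_y\{\gamma(x-y)+\bar H_s(y)\}=W_s(x)$, again with a minimizer in $P_s$. By Lemma 2.2(ii), $V-\tilde V$ is constant. So staying at $x$ is optimal exactly if $\bar H_s(x)=W_s(x)$, which means $H_s(x)=W_s(x)$. □

## 4 A geometric method for realizing circuits

### 4.1 Circuits of profiles

A mirror from $u_i$ to $u_j$ whose generator is parallel to the third $u_k$ satisfies $\ell_j(e)=-\ell_i(e)$. We call it *ordinary*.

If $R\ge8$, the numbers $\ell_1(b_4),\ell_2(b_4),\ell_3(b_4)$ are nonzero and sum to zero. Hence there are indices $i^*\neq j^*$ and a rational $\lambda\in(0,1)$ with $\ell_{j^*}(b_4)=-\lambda\,\ell_{i^*}(b_4)$. A mirror from $u_{i^*}$ to $u_{j^*}$ parallel to $b_4$ is called *special*. It narrows a strip by the factor $\lambda$. This is the only use of the fourth direction.

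The *stretch* of a profile by $\theta>0$ is $(S_\theta\varphi)(t)=\varphi(t/\theta)$.

**Definition 4.1**
A *circuit* is a finite directed graph without loops, whose nodes $v$ stand for unknown profiles $\varphi_v$ of prescribed rational lengths. An arc $a$ leaving $v$ carries
$$\psi_a=g_a\,S_{\theta_a}(\text{an initial or a final part of }\varphi_v\text{ of prescribed rational length}).$$
The part may be all of $\varphi_v$, and it is shifted to start at $0$. The *gain* $g_a$ is a positive rational number. We require $\theta_a=1$ if $R=6$, and $\theta_a\in\{1,\lambda\}$ if $R\ge8$. Each node has one of four types:

- a *source* has no incoming arc, and $\varphi_v$ is a prescribed rational constant;
- a *copy* has one incoming arc $a$, and $\varphi_v=\psi_a$;
- a *sum* has two incoming arcs $a_1,a_2$, and $\varphi_v=\psi_{a_1}+\psi_{a_2}$;
- a *merge* has two incoming arcs $a_1,a_2$, and $\varphi_v=\psi_{a_1}\sqcup\psi_{a_2}$.

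The lengths must fit these equations. A copy has at most two outgoing arcs, and every other node at most one. A *solution* is a family of profiles satisfying all equations.

Any finite system of equations built from these operations becomes a circuit by giving each subexpression a node and inserting copies. For $R\ge8$, stretches by powers of $\lambda$ are available in this way.

For a circuit with $N$ nodes and gains at most $G\ge1$, put
$$\alpha:=\frac{\beta}{22N},\qquad\mu:=\alpha^{11},\qquad\varepsilon_0(N,G):=(\mu/G)^{N+1}.$$

**Theorem 4.2.** *Let a circuit have $N$ nodes and gains at most $G$, and let every directed cycle contain an arc of gain at most $\varepsilon_0(N,G)$. Suppose it has a solution with all $|\varphi_v|\le Z$. Fix a merge node with incoming arcs $a_1,a_2$.*

*From the circuit, $G$ and $Z$ one can compute in polynomial time an instance, a scenario $s$ and a rational affine map $(t_1,t_2)\mapsto x$ with the following property. For $t_i$ in the domain of $\psi_{a_i}$,*
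$$\text{staying at }x\text{ in scenario }s\text{ is optimal}\iff\psi_{a_2}(t_2-)\le\psi_{a_1}(t_1+).$$
*The instance has at most $22N$ scenarios, each with at most six demand points.*

The proof occupies the rest of this section.

### 4.2 The construction

Every merge node becomes a merger, and every other node a junction. Every arc becomes a chain of mirrors. One extra station without generators receives the remaining probability.

The first incoming arc of a node arrives in direction $u_1$ and the second in direction $u_2$. The outgoing arc of a merger leaves in direction $u_3$. The first outgoing arc of a junction leaves in direction $u_1$ and the second in direction $u_2$.

**Step 1: directions.** For each arc we choose directions $u_{i_0},\dots,u_{i_k}$, consecutive ones being different, with a mirror at each of the $k$ turns. The first and the last direction are prescribed above. We impose four further conditions.

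1. The direction $u_{i_1}$ increases the parameter of the outgoing strip of the tail if the arc takes an initial part, and decreases it otherwise. This is possible because $\ell_{i_0}$ has opposite signs on the two candidates.
2. If $\theta_a=\lambda$, one turn leads from $u_{i^*}$ to $u_{j^*}$ and has a special mirror. All other mirrors are ordinary.
3. All three directions occur.
4. At the tail and at the head, the strip parameters have the form $\pm\ell_{i_0}+\mathrm{const}$ and $\pm\ell_{i_k}+\mathrm{const}$. The number $k$ is even if the two signs agree and odd otherwise.

Conditions 1 and 2 and the last direction need at most four turns. Inserting one or two full rounds through the three directions gives 3 and 4. Hence $k\le10$. There are at most $2N$ arcs, and so at most $21N$ stations besides the extra one.

**Step 2: sites.** Call two points *aligned* if they lie on a line with a fundamental direction. We assign to each station a *site* in the lattice $\mathbb Zu_1+\mathbb Zu_2$, such that the sites along each arc form a polygonal path with the chosen directions. Only the following pairs may be aligned:

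- (A1) two consecutive sites of a path;
- (A2) the last mirror before a junction and the first mirror after it, if the two arcs arrive and leave in the same direction.

First choose pairwise non-aligned sites for the nodes and for the extra station. Then treat the arcs one at a time. For an arc from the site $z$ to the site $z'$, we need $\tau_0,\dots,\tau_k>0$ with
$$\sum_j\tau_ju_{i_j}=z'-z.\tag{4}$$
By condition 3, the homogeneous equation has a strictly positive integer solution. So the positive integer solutions of (4) contain arbitrarily large cubes of its solution lattice.

An alignment involving a new site has the form $\ell\big(\sum_{j\in J}\tau_ju_{i_j}\big)=\mathrm{const}$. Here $J$ is an interval of indices and $\ell\neq0$ vanishes on a fundamental direction. Suppose the left-hand side is constant on the solutions of (4). Then some linear form agrees with $\ell$ on the $u_{i_j}$ with $j\in J$ and vanishes on the others. Two different directions occur inside $J$ or outside $J$, so this form is $\ell$ or $0$. Thus $\ell$ vanishes on all directions outside $J$, or on all directions inside $J$. Since consecutive directions are independent, only three cases remain.

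- Two consecutive new sites are compared along the segment joining them. This is (A1).
- The first or last new site is compared with an old site, along the line which joins the new site to $z$ or $z'$. By induction, the only old sites on that line give (A1) or (A2).
- The first and the last new site are compared, and $\ell(u_{i_0})=\ell(u_{i_k})=0$. Their $\ell$-values then differ by $\ell(z'-z)\ne0$.

Every unwanted alignment therefore either never occurs or defines a proper hyperplane in the solution space. There are polynomially many such hyperplanes, so a cube of polynomial side length contains a point avoiding all of them. Its dimension is at most $9$, so we find this point by enumeration.

**Step 3: stations.** Multiply all sites by a large integer $\Lambda$. The scaled sites of the nodes and of the extra station are their base points.

For an arc, move the start of its path to a point of the tail station whose outgoing parameter is the left end of the chosen part. Compensate by changing the lengths of the first two segments of the path. These changes do not depend on $\Lambda$. The turning points are the base points of the mirrors.

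All mirrors of the arc have the length of the chosen part. Normalize the first generator so that the tail's parameter increases by $1$ along it. Normalize the others by $\ell_{i_j}(e_{j+1})=\ell_{i_j}(e_j)$. Then the first mirror spans exactly the chosen part of the tail's strip, and consecutive mirrors span the same strip with the same parameter.

Each ordinary mirror multiplies the transversal coordinate by $-1$, and a special one by $-\lambda$. By conditions 2 and 4, the last mirror spans exactly the incoming strip of the head. Its parameter $t$ corresponds to the head's parameter $\theta_at$.

Every station lies within a distance of its scaled site that does not depend on $\Lambda$. Choose $\Lambda$ so large that the following holds for all $r\ne s$. If the sites are not aligned, then $P_s-P_r$ lies in one cone. If they differ by a fundamental direction $u$, then $P_s-P_r$ lies in the two cones containing $u$.

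**Step 4: probabilities and profiles.** Every station $s$ other than the extra one gets a rational number $0<\alpha_s\le\alpha$, and we put $\nu_s=\alpha_s/(1+\alpha_s)$. These $\nu_s$ sum to less than $\beta$, and the extra station gets the remainder.

If a station emits $\varphi$, we say that it *sends* $\nu_s\varphi$. If it receives $\chi$ in total, we give it the profile $(1+\alpha_s)\chi$. Since $(1-\nu_s)(1+\alpha_s)=1$, this is what (3) requires, and the station then sends $\alpha_s\chi$. For a merger, the two incoming strips are treated separately and the results are merged. We now choose the $\alpha_s$ so that these rules are consistent around cycles.

Number the nodes $1,\dots,N$ so that all arcs of gain greater than $\varepsilon_0$ go forward. Put $\kappa_v=\delta(\mu/G)^v$, with $\delta>0$ to be chosen. Every arc $a$ from $v$ to $v'$ then satisfies
$$g_a\kappa_{v'}/\kappa_v\le\mu.\tag{5}$$

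All node stations get $\alpha_s=\alpha$. We prescribe that an arc $a$ delivers $\omega_a\kappa_{v'}\psi_a$ to its head $v'$. Here $\omega_a=\alpha/(1+\alpha)$ for the first incoming arc of a sum, and $\omega_a=1$ otherwise. A source $v$ is treated as if it received the constant $\kappa_v\varphi_v$.

The first mirror of an arc $a$ leaving $v$ receives what the station of $v$ sends. In case (A2) it also receives what was sent to $v$ along the same line. The total is the chosen part of $\omega'_a\kappa_v\varphi_v$, where $\omega'_a=1+\alpha$ for the first outgoing arc of a copy and $\omega_a'=\alpha$ otherwise. For a sum this is the identity
$$\tfrac{\alpha}{1+\alpha}\psi_{a_1}+\alpha\big(\tfrac{\alpha}{1+\alpha}\psi_{a_1}+\psi_{a_2}\big)=\alpha(\psi_{a_1}+\psi_{a_2}).$$

Changing the parameter from $t$ to $\theta_at$ turns a profile $\chi$ into $\theta_a^{-1}S_{\theta_a}\chi$. Hence the arc delivers the prescribed profile if the product of the $\alpha_s$ of its mirrors is
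$$\frac{g_a\theta_a\,\omega_a\kappa_{v'}}{\omega_a'\kappa_v}.$$
By (5) this number is at most $\alpha^{10}$. So we take $\alpha_s=\alpha$ for all mirrors but the last, and the remaining factor is at most $\alpha$.

All station profiles are bounded by $4\delta GZ$. The generators and the vectors $c$ come from a finite set depending only on $B$. Hence we can choose $\delta$ so small that Lemmas 3.3 and 3.5 apply to all stations.

### Correctness

We verify (3) by considering $W_r$ on $P_s$ for $r\ne s$.

- If the sites are not aligned, $W_r$ is affine on $P_s$ by Lemma 3.3(a).
- If they are aligned and $r$ comes before $s$, then $P_s$ lies in the strip into which $r$ emits. These are exactly the contributions counted in Step 4.
- If they are aligned and $r$ comes after $s$ in direction $u_i$, then $r$ is silent towards $s$. So $W_r=\gamma(\cdot-y^*)+\mathrm{const}$ on $P_s$.

In the last case, $y^*$ lies on a boundary line of the strip $P_s+\mathbb Ru_i$. If $r$ and $s$ span the same strip, this holds because every corner of $P_r$ lies on such a line. Otherwise $r$ is the first mirror of an arc, and it follows from condition 1 and Lemma 3.5(ii). Hence $P_s-y^*$ lies in one cone, and $W_r$ is affine on $P_s$.

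This proves (3). For a source, the primitive of its constant profile is affine and is absorbed in $p_s$. Now apply Theorem 3.6 and Lemma 3.5(iv) to the chosen merger. Its two profiles are the same positive multiple of $\psi_{a_1}$ and $\psi_{a_2}$, which gives the claimed equivalence.

### Complexity

The affine terms above have as gradients extreme points of $B^\circ$ or the vectors $c,c'$, and the layout determines which. So the $p_s$ can be computed without knowing the solution of the circuit. All numbers used, including $\Lambda$, $\delta$ and the $\kappa_v$, have polynomial encoding length. This completes the proof of Theorem 4.2. □

## 5 Complexity of the location problem

### 5.1 Upper bounds

**Theorem 5.1.** *$\mathrm{STAY}$ lies in $\Pi_1^0$ for every $R$, in EXPTIME for $R=6$, and in P for $R=4$.*

*Proof.* The value $V_T(x)$ is that of a linear program on the finite tree of scenario sequences. By Lemma 2.2(i), $V$ can therefore be approximated to any accuracy at rational points. Staying fails to be optimal exactly if some rational $y$ is strictly better, and this can be confirmed by approximation. So $\mathrm{STAY}\in\Pi^0_1$.

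Let $R\le6$. We use a special case of the finite dominating sets of Maier, Ullmert and Hamacher (2018) and include the proof. Take the axes of Lemma 2.2. Scale them so that $x$ and the demand points are integral and, for $R=6$, the third direction is $(1,\pm1)$. Let $Q$ be the bounding rectangle of these points. For $R=6$ put $\Gamma=Q\cap\mathbb Z^2$. For $R=4$ let $\Gamma$ be the grid formed by their coordinates.

Consider a finite horizon and a starting point in $\Gamma$, possibly with the first scenario fixed. There is one variable $y_v\in Q$ for each of the $n$ nodes of the scenario tree. The objective is affine on each cell of the arrangement of the hyperplanes

- $\ell(y_v)=\ell(d)$, for $d\in\Gamma$, and
- $\ell(y_v)=\ell(y_{v'})$, for adjacent nodes $v,v'$.

Here $\ell$ is a coordinate or, for $R=6$, also $y^{(1)}\mp y^{(2)}$. So some optimal solution is determined by $2n$ independent equations of these two kinds. For $R=4$ it clearly lies in $\Gamma^n$.

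For $R=6$, contract every edge which carries two equations. A nonsingular system on a forest remains, with at most one equation per edge. There are fewer edges than nodes, so some node has two equations of the first kind. Any two of the three forms have determinant $\pm1$, so this node is integral. Substitute its value and continue by induction on the remaining forest.

Letting the horizon grow, we see that $V$ and the minima in (2) are unchanged on $\Gamma$ when all positions are restricted to $\Gamma$. This is a finite discounted Markov decision process. It is solved exactly by a linear program of size polynomial in $|\Gamma|$ and the input (Puterman (1994)). Finally, $|\Gamma|$ is polynomial for $R=4$ and at most exponential for $R=6$. □

### 5.2 Hexagons

We use the following result. Let $\sigma(t)=\min\{1,\max\{0,t\}\}$, applied coordinatewise.

**Theorem 5.2 (Siegelmann and Sontag (1995)).** *For every Turing machine there is a rational iteration $z(k+1)=\sigma(Az(k)+b)$ with a designated coordinate and the following property. From an input word one can compute in polynomial time a rational vector $z(0)\in[0,1]^n$. If the machine does not halt on this word, the designated coordinate is always $0$. If it halts after $T$ steps, this coordinate takes the value $1$ within a number of iterations polynomial in $T$ and the input length.*

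**Theorem 5.3.** *For $R=6$, $\mathrm{STAY}$ is EXPTIME-hard, even for a bounded number of scenarios.*

*Proof.* Fix an EXPTIME-complete language. Take a machine which halts in exponential time on its members and runs forever otherwise. Add a coordinate to the iteration which remembers whether the designated one has reached $1$.

Pass to $\zeta=2z-\mathbf 1$ and $\mathrm{sat}(t)=\mathrm{median}\{-1,t,1\}$. Append a coordinate with constant value $1$, and then the negatives of all coordinates. Since $\mathrm{sat}$ is odd, the iteration takes the form
$$\zeta(k+1)=\mathrm{sat}(A\zeta(k))$$
with a fixed rational matrix $A\ge0$. In each row we may add equal amounts to the entries belonging to the constants $+1$ and $-1$. So we may assume that all row sums equal an integer $D\ge2$.

From the input we can compute a binary number $K\ge2$ such that $\zeta_1(K)=1$ for members and $\zeta_1(K)=-1$ otherwise. Let $\zeta_2=-\zeta_1$.

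Define sorted lists $X_i(k)$ with $2k+1$ entries by
$$X_i(0)=(\zeta_i(0)),\qquad X_i(k+1)=\Big(\sum_jA_{ij}X_j(k)\Big)\sqcup(-1,1),$$
where lists are added entry by entry. We claim that the middle entry of $X_i(k)$ is $\zeta_i(k)$, that the entries before it lie in $[-D^k,-1]$, and that those after it lie in $[1,D^k]$.

By induction, the sum has the middle entry $(A\zeta(k))_i$, preceded by $k$ entries $\le-1$ and followed by $k$ entries $\ge1$. After the merge, the new middle entry is the median of $-1$, $(A\zeta(k))_i$ and $1$. The bounds on the other entries follow as well.

Let $0<\varepsilon\le1/(3D)$. Let $\varphi_i$ be the step function with unit steps which lists the blocks
$$\varepsilon^k\big(X_i(k)-2D^k\big),\qquad k=0,\dots,K.$$
Block $k$ occupies $(k^2,(k+1)^2)$ and has its values in $[-3(\varepsilon D)^k,-(\varepsilon D)^k]$. So $\varphi_i$ is a profile.

We need two more profiles of length $2K$. For $k=1,\dots,K$, the profile $\tau$ lists the pair $\tau_k^{\mp}=\varepsilon^k(\mp1-2D^k)$, and the profile $\upsilon$ lists $-(\varepsilon D)^k$ twice. Writing $\varphi^{[L]}$ for the initial part of length $L$, we have
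$$\begin{aligned}
\varphi_i&=(\zeta_i(0)-2)\ \sqcup\ \tau\ \sqcup\ \varepsilon\sum_jA_{ij}\,\varphi_j^{[K^2]},\\
\tau&=(\tau_1^-,\tau_1^+)\ \sqcup\ \varepsilon\big(\tau^{[2K-2]}+2(D-1)\,\upsilon^{[2K-2]}\big),\\
\upsilon&=(-\varepsilon D,-\varepsilon D)\ \sqcup\ \varepsilon D\,\upsilon^{[2K-2]} .
\end{aligned}$$
For the first equation, the row sums turn block $k$ of the last term into $\varepsilon^{k+1}\big(\sum_jA_{ij}X_j(k)-2D^{k+1}\big)$. Merging in $\tau_{k+1}^\mp$ gives block $k+1$ of $\varphi_i$. The other two equations are the recurrences of the listed entries.

Together with a merge node for $\varphi_1$ and $\varphi_2$, these equations form a circuit. Give each factor $\varepsilon$ an arc of its own, so that every cycle contains such an arc. The graph and a bound $G$ on the gains depend neither on the input nor on $\varepsilon$. We can therefore fix $\varepsilon\le\varepsilon_0(N,G)$. The solution is bounded by a constant, and the lengths are written in binary.

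At $t=K^2+K+\tfrac12$ both profiles are continuous, and
$$\varphi_1(t)-\varphi_2(t)=2\varepsilon^K\zeta_1(K).$$
By Theorem 4.2, staying at the point belonging to $(t,t)$ is optimal exactly if the input is in the language. □

### 5.3 Eight or more extreme points

A special mirror makes it possible to place infinitely many blocks in a bounded interval.

A *queue machine* has finitely many states, one of which is called $\mathrm{halt}$, and an alphabet $\{1,\dots,n\}$. In state $q$ it removes the first symbol $a$ of its queue, appends two symbols $a',a''$, and enters a state $q'$. All three depend only on $(q,a)$. We let the machine continue to run after visiting $\mathrm{halt}$.

There is a fixed queue machine with a state $q_0$ such that the set of nonempty initial words from which $\mathrm{halt}$ is never visited is $\Pi^0_1$-complete. Indeed, a universal Turing machine can be simulated by rotating its marked tape through a queue, appending at most two symbols per step (cf. Minsky (1967)). Missing symbols are padded by a new blank. When this blank is read, it is replaced by two blanks without a change of state.

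**Theorem 5.4.** *For $R\ge8$ there are an instance and a scenario for which the set of rational points where staying is optimal is $\Pi^0_1$-hard.*

*Proof.* **Coding the queue.** Let $C=n+1$, and let $\rho$ be a power of $\lambda$ with $C\rho<\frac12$. Put $L_k=C\rho^k$ for $k\ge1$. A queue of $k$ symbols, written $a_k\dots a_{2k-1}$, gets the *code*
$$t=\sum_{i=k}^{2k-1}a_i\rho^i\in(0,L_k).$$
For a transition $(q,a)\mapsto(q',a',a'')$ define
$$l_k(q,a)=a\rho^k-(a'+\rho a'')\rho^{2k},\qquad r_k(q,a)=L_k-L_{k+1}-l_k(q,a).$$
The interval $(l_k,\,l_k+L_{k+1})$ is the *slot* of $a$. It lies in $\rho^k(a-\frac12,a+\frac12)$. So for fixed $q$ and $k$ the slots are disjoint and ordered by $a$, and $l_k,r_k>0$.

One step of the machine replaces the code $t$ by $t-l_k(q,a_k)$. This is the code of a queue of $k+1$ symbols, so it lies in $(0,L_{k+1})$. Hence $t$ lies in the slot of $a_k$.

**Two families of functions.** Let $0<\varepsilon\le\frac12$ with $n\varepsilon^2\le\frac14$. For $\iota\in\{0,1\}$ put $\eta_q^\iota=\iota/2$ if $q=\mathrm{halt}$, and $\eta^\iota_q=0$ otherwise. Define nondecreasing functions $\xi^\iota_{q,k}:(0,L_k)\to[0,1]$ by
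$$\xi^\iota_{q,k}(t)=\eta^\iota_q+\varepsilon^2\sum_{a=1}^n\hat\xi^\iota_{q'(q,a),\,k+1}\big(t-l_k(q,a)\big).\tag{6}$$
Here $\hat\xi$ extends $\xi$ by $0$ to the left and by $1$ to the right of its domain. The right-hand side maps families of nondecreasing $[0,1]$-valued functions to such families. It is a contraction in the supremum norm, so (6) has a unique solution.

Near the code of a queue with first symbol $a$, the terms of the smaller symbols equal $1$ and those of the larger symbols equal $0$. There (6) reads
$$\xi^\iota_{q,k}(t)=\eta^\iota_q+\varepsilon^2(a-1)+\varepsilon^2\,\xi^\iota_{q',k+1}\big(t-l_k(q,a)\big).$$
Iterate this along the run $q_0,q_1,\dots$ from a queue with code $t$. The jump of $\xi^\iota_{q_0,k}$ at $t$ is at most $\varepsilon^{2j}$ for every $j$, so both functions are continuous at $t$. Moreover,
$$\xi^1_{q_0,k}(t)-\xi^0_{q_0,k}(t)=\frac12\sum_{j:\ q_j=\mathrm{halt}}\varepsilon^{2j}.\tag{7}$$

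**A finite circuit.** Let $\varphi^\iota_q$ be the concatenation of the blocks
$$\varepsilon^k(\xi^\iota_{q,k}-2),\qquad k=1,2,\dots$$
Block $k$ has its values in $[-2\varepsilon^k,-\varepsilon^k]$. So $\varphi^\iota_q$ is a profile, and its length $C\rho/(1-\rho)$ is rational. Let $\mathrm{tail}(\varphi^\iota_q)$ be its final part without block $1$.

For a positive summable sequence $x=(x_k)_{k\ge1}$, let $\mathrm{St}[x]$ be the profile with value $-\varepsilon^k$ on an interval of length $x_k$, for $k=1,2,\dots$ We claim that
$$\varphi^\iota_q=(2-2n\varepsilon^2-\eta^\iota_q)\,\mathrm{St}[L]+\varepsilon\sum_{a=1}^n\Big(\mathrm{tail}(\varphi^\iota_{q'(q,a)})\sqcup2\varepsilon\,\mathrm{St}[l(q,a)]\sqcup\varepsilon\,\mathrm{St}[r(q,a)]\Big).\tag{8}$$
For $k=1,2,\dots$ in turn, the merge in (8) consists of three pieces:

- the value $-2\varepsilon^{k+1}$ on a length $l_k$;
- block $k+1$ of $\varphi^\iota_{q'}$;
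- the value $-\varepsilon^{k+1}$ on a length $r_k$.

These pieces have total length $L_k$, and together they form the function $\varepsilon^{k+1}\big(\hat\xi^\iota_{q',k+1}(t-l_k)-2\big)$. Thus block $k$ of (8) is equivalent to (6).

It remains to produce the profiles $\mathrm{St}[x]$. Each of the sequences $L$, $l(q,a)$ and $r(q,a)$ has the form $x_k=A\rho^k+A'\rho^{2k}$ with rational $A>0$ and $A'$. With $\bar x_k=A(\rho-\rho^2)\rho^k>0$ we have
$$\bar x_{k+1}=\rho\,\bar x_k,\qquad x_{k+1}=\rho^2x_k+\bar x_k .$$
Write $(-\varepsilon)_y$ for the constant $-\varepsilon$ on a length $y$. Then
$$\begin{aligned}
\mathrm{St}[\bar x]&=(-\varepsilon)_{\bar x_1}\sqcup\varepsilon\,S_\rho\mathrm{St}[\bar x],\\
\mathrm{St}[x]&=(-\varepsilon)_{x_1}\sqcup\varepsilon\,S_{\rho^2}\mathrm{St}[x]\sqcup\varepsilon\,\mathrm{St}[\bar x].
\end{aligned}\tag{9}$$

Equations (8) and (9), together with a merge node for $\varphi^0_{q_0}$ and $\varphi^1_{q_0}$ in this order, form a finite circuit. Its graph does not depend on $\varepsilon$. All gains lie in $(0,2]$, and every cycle contains an arc of gain $\varepsilon$. Fix a rational $\varepsilon\le\varepsilon_0(N,2)$ satisfying the earlier bounds, and apply Theorem 4.2. This gives one instance and one scenario, independent of the initial word.

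**The reduction.** Given a word of length $k$ with code $t$, put $t^*=L_1+\dots+L_{k-1}+t$. Let $x$ be the rational point belonging to $(t^*,t^*)$. Staying at $x$ is optimal exactly if $\varphi^1_{q_0}(t^*)\le\varphi^0_{q_0}(t^*)$. By (7), this holds exactly if the machine never visits $\mathrm{halt}$. □

Theorems 5.1, 5.3 and 5.4 together prove Theorem 2.4.

**Corollary 5.5.** *For the instance of Theorem 5.4, no algorithm computes from a rational starting point $x$ a finite set of rational points containing all positions of some optimal policy.*

*Proof.* Add $x$ to such a set and restrict the problem to it. This does not change $V(x)$. Since all $\pi_s>0$, it does not change any of the minima in (2) at $x$ either. Solving the resulting finite Markov decision process would decide whether $f_s(x)+\beta V(x)$ equals the minimum belonging to $s$. □

## 6 Conclusion and Future Research

For independent, identically distributed demand and discounted costs, the number of extreme points of a rational block norm determines the complexity of the exact relocation decision. With two directions the coordinates separate. A third direction allows convex functions to be reflected, added and merged along construction lines, but the positions still lie on a finite grid. A fourth direction allows rescaling, and then a fixed instance simulates a universal machine. So for such norms the finite dominating sets of the deterministic theory have no computable counterpart in general.

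Several questions remain. Our reductions concern the optimality of a move, and they do not settle whether $V(x)$ can be compared exactly with a given rational number when $R\ge8$. They also use several demand points per scenario, with widely differing weights, so the case of one demand point per scenario is not covered. Finally, the stations rely on the edges of $B^\circ$, and a new idea would be needed for the Euclidean norm.
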